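# Oracle Properties of Laplace-Based Smoothing Parameter Selection for Binary and Poisson Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing parameters of generalized penalized splines are commonly chosen by maximizing a Laplace approximation to a mixed model likelihood. Existing justifications require the approximation to be accurate, which limits the basis dimension to a small power of the sample size $n$. The paper shows that accuracy is not needed. We consider binary and Poisson responses with canonical link, a fixed true predictor and arbitrary quadratic penalties. The main assumption is a leverage condition, which in regular designs admits order $n/\log n$ degrees of freedom. The Laplace criterion and the exact marginal likelihood then follow the same deterministic function of the smoothing parameters, and their global maximizers over an exponentially wide range satisfy an oracle inequality. For additive splines of degree $q$ with a regular random design this gives the minimax rate for every Hölder order up to $q+1$. For a single smooth non-polynomial function and sufficiently many knots, the Laplace, exact likelihood, penalized quasi-likelihood and fully Bayesian fits agree to first order, the last under a condition on the prior. An example shows that the Laplace-based fit can be inconsistent when the leverage condition fails.

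## 1 Introduction

Penalized splines are a standard smoothing tool, see Eilers & Marx (1996) and Ruppert, Wand & Carroll (2003). Their rates of convergence are well understood when the smoothing parameter is a deterministic sequence (Claeskens, Krivobokova & Opsomer, 2009; Huang & Su, 2021). In applications the parameter is estimated, often by reading the penalty as a normal prior and maximizing the marginal likelihood. For normal responses and a fixed true function this choice was studied by Wahba (1985), Krivobokova (2013) and Szabó, van der Vaart & van Zanten (2013). Rousseau & Szabó (2017) treat maximizers of the exact marginal likelihood in more general models.

For binary or count data following

$$\mathrm E(y\mid x)=b'\{\eta(x)\},\tag{1.1}$$

with $b$ the cumulant function, the marginal likelihood has no closed form, and software maximizes its Laplace approximation instead (Wood, 2011). Kauermann, Krivobokova & Fahrmeir (2009) asked when this is justified. They showed that the approximation error vanishes for splines of degree $q\ge1$ with order $n^{1/(2q+3)}$ knots, assuming an order for the smoothing parameter. Wood, Pya & Säfken (2016) obtained consistency for bases of dimension $O(n^\alpha)$, $\alpha<1/3$, and left rates under the Laplace criterion open (their Supplementary Appendix B.3).

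Better bounds on the approximation error can only go so far. Work following Shun & McCullagh (1995) shows that the error in dimension $p$ is in general of order $p^2/n$. We refer to Katsevich & Katsevich (2026), who also give higher-order corrections, and to Katsevich & Spokoiny (2025) for bounds in terms of an effective dimension. Estimating a function of Hölder order below $1/2$ takes more than $\sqrt n$ degrees of freedom. Moreover, a global search visits rough candidate fits even if the true function is smooth.

We therefore study the selected fit directly. The Laplace error at a candidate smoothing parameter may be large, but we show that it is a small fraction of a deterministic quantity that also bounds the loss of that candidate. The main requirement is that the variance of each fitted predictor be at most a small multiple of $1/\log n$. This leads to a finite sample oracle inequality for the global maximizer. We assume neither banded matrices, nor eigenvalue decay, nor that the true predictor lies in the model. For additive splines with a regular design, minimax adaptation follows.

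Kauermann et al. (2009) also observed in simulations that the Laplace-based fit is close to the fully Bayesian one. For a univariate smooth function and a generous basis we prove that the two curves differ by less than their estimation error, under a condition on the prior scale. The same holds for every solution of the penalized quasi-likelihood (PQL) equation in the search range.

Section 2 introduces the model and bounds the loss for all smoothing parameters at once. Section 3 treats the mixed model criteria, and Section 4 compares them with PQL and Bayesian smoothing. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Generalized Penalized Smoothing

Let $y_1,\ldots,y_n$, $n\ge3$, be independent with densities proportional to $\exp\{y\eta_i^0-b(\eta_i^0)\}$. The vector $\eta^0$ is fixed. Put $\mu_i=b'(\eta_i^0)$, $w_i=b''(\eta_i^0)$, $W=\mathrm{diag}(w_i)$ and $\varepsilon=y-\mu$. We write $|x|_A^2=x^TAx$. The relation $a\lesssim a'$ means $a\le Ca'$ for a constant $C$, and $\asymp$ means that both directions hold.

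The predictor is modelled as $P\theta$, where $P$ is an $n\times p$ matrix with rows $P_i$. With $l(\theta)=\sum_i\{y_iP_i\theta-b(P_i\theta)\}$, the penalized likelihood is

$$l_p(\theta,\lambda)=l(\theta)-\tfrac12|\theta|^2_{D(\lambda)},\qquad D(\lambda)=\sum_{j=1}^M\lambda_jD_j .\tag{2.2}$$

The matrices $D_j$ are positive semidefinite, and $r$ is the dimension of their common null space. We denote the maximizer by $\hat\theta_\lambda$ and put $\hat\eta_\lambda=P\hat\theta_\lambda$. The loss of a predictor $\eta$ is the Kullback-Leibler divergence $K(\eta-\eta^0)$, where

$$K(x)=\sum_i\kappa_i(x_i),\qquad \kappa_i(x)=b(\eta^0_i+x)-b(\eta^0_i)-\mu_ix.\tag{2.3}$$

Let $F(\lambda)=P^TWP+D(\lambda)$, and let $s_1,\ldots,s_p\in[0,1]$ be the eigenvalues of $F^{-1}P^TWP$. Exactly $r$ of them equal one. We set

$$df(\lambda)=\sum_js_j,\qquad \tau(\lambda)=\sum_js_j^2,\qquad v_i(\lambda)=P_iF(\lambda)^{-1}P_i^T .$$

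The results are expressed through the deterministic function $R=B+V$, where

$$B(\lambda)=\min_\theta\Big\{K(P\theta-\eta^0)+\tfrac12|\theta|^2_{D(\lambda)}\Big\},\qquad V(\lambda)=\frac r2+\frac12\sum_{s_j<1}\{-\log(1-s_j)-s_j\}.\tag{2.4}$$

Here $B$ accounts for approximation and shrinkage, while $V\ge\tau/4$ accounts for variability. Put $L=M\log(np)$. We use the following assumptions.

**(A1)** The responses are Bernoulli with logit link or Poisson with log link, and $w_i\le\bar w$ for all $i$.

**(A2)** The search range is $\Lambda=\prod_j[\lambda_j^-,\lambda_j^+]$ with $0<\lambda_j^-\le\lambda_j^+\le e^{2n}\lambda_j^-$, and $F(\lambda)$ is nonsingular.

**(A3)** There is a number $v$ with $1/n\le v\le c_0/L$ such that, for all $\lambda\in\Lambda$,

$$\max_iv_i(\lambda)\le v,\qquad \sum_iw_iv_i(\lambda)^2\le v\,\tau(\lambda).$$

The constant $c_0>0$ is sufficiently small. Like all constants in Theorems 1 to 3, it depends on $\bar w$ only. We write $\delta=(vL)^{1/2}$.

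**Theorem 1** *Under (A1) to (A3) there is an event of probability at least $1-1/n$ on which, for all $\lambda\in\Lambda$, the estimate $\hat\theta_\lambda$ exists, is unique, and satisfies*

$$K(\hat\eta_\lambda-\eta^0)\le C\{R(\lambda)+L\}.\tag{2.5}$$

The proof is given in Appendices A.1 to A.4.

**Remarks**

1. If $P^TWP$ is nonsingular, both inequalities in (A3) hold for all penalties as soon as $v\ge\max_iP_i(P^TWP)^{-1}P_i^T$. To see this, choose coordinates with $P^TWP=I$. Then $v_i^2\le|P_i|^2P_iF^{-2}P_i^T$ and $\sum_iw_iP_iF^{-2}P_i^T=\tau$. Thus (A3) follows from the small leverage condition of Huber (1973), strengthened by a logarithm. With $M$ fixed, comparable leverages and weights bounded below, it allows $p$ up to a multiple of $n/\log n$.

2. For normal responses with known variance, $-R$ is the expected restricted log likelihood up to a constant. In that role it underlies the work on normal responses cited above.

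## 3 Smoothing Parameter Selection and Mixed Models

### 3.1 Laplace Approximation

Give $\theta$ the normal prior with precision $D(\lambda)$, flat on the null space. Let $|D|_+$ be the product of the nonzero eigenvalues of $D$. Up to a common constant, the exact restricted log likelihood and its Laplace approximation are

$$l_E(\lambda)=\log\int\exp\{l_p(\theta,\lambda)\}\,d\theta+\tfrac12\log|D|_+-\tfrac p2\log2\pi,\tag{3.6}$$

$$l_L(\lambda)=l_p(\hat\theta_\lambda,\lambda)+\tfrac12\log|D|_+-\tfrac12\log|P^T\hat WP+D|,\tag{3.7}$$

with $\hat W=\mathrm{diag}\{b''(\hat\eta_\lambda)\}$. The dependence of $\hat W$ on $y$ and $\lambda$ is retained throughout. The prior only serves to define the criteria, and probabilities still refer to the fixed $\eta^0$.

**Theorem 2** *Assume (A1) to (A3). There is a random variable $l_0$, not depending on $\lambda$, such that on the event of Theorem 1 and for all $\lambda\in\Lambda$,*

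$$|l_L(\lambda)-l_E(\lambda)|\le C\delta\{R(\lambda)+L\},\tag{3.8}$$

$$|l_E(\lambda)-l_0+R(\lambda)|\le C\big\{\delta R(\lambda)+\sqrt{LR(\lambda)}+L\big\}.\tag{3.9}$$

The proof does not expand the $p$-dimensional integral. It reduces it to one-dimensional integrals, one for each observation, by the Brascamp-Lieb inequality. No uniform closeness of $\hat\eta_\lambda$ to $\eta^0$ is used.

**Remarks**

3. The left side of (3.8) can diverge under our assumptions. Take Poisson responses with constant mean $\mu$ and a piecewise constant spline on $k$ equally filled cells with totals $Y_j$. As $\lambda\to0$, the difference $l_E-l_L$ tends to the sum of the errors of Stirling's formula for $\log\Gamma(Y_j)$. For $k=o(n/\log n)$ this sum is $\{1+o_p(1)\}k^2/(12n\mu)$.

### 3.2 Maximum Likelihood Estimation

Let $R^*=\min_\Lambda R$. The main result is the following oracle inequality.

**Theorem 3** *Assume (A1) to (A3). With probability at least $1-1/n$, every global maximizer $\hat\lambda$ of $l_L$ or of $l_E$ over $\Lambda$ satisfies*

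$$R(\hat\lambda)\le(1+C\delta)R^*+C\big(\sqrt{LR^*}+L\big),\qquad K(\hat\eta_{\hat\lambda}-\eta^0)\le C(R^*+L).\tag{3.10}$$

*Proof.* By (3.8), the bound (3.9) also holds for $l_L$. Comparing $\hat\lambda$ with a minimizer of $R$ gives

$$R(\hat\lambda)-R^*\lesssim\delta R(\hat\lambda)+\{LR(\hat\lambda)\}^{1/2}+L.$$

For small $c_0$ this implies $R(\hat\lambda)\lesssim R^*+L$. Substituting back gives the first inequality, and (2.5) gives the second. ∎

**Remarks**

4. The benchmark $R^*$ can exceed the smallest loss attainable over $\Lambda$. This already happens for normal responses and very smooth functions (Wahba, 1985).

5. Kauermann et al. (2009) maximize over the fixed effects instead of integrating them out. Let $P=(X,Z)$ and $D=\mathrm{diag}(0,D_u)$ with $D_u$ nonsingular. Their criterion is (3.7) with last determinant $|Z^T\hat WZ+D_u|$. Since $Z_i(Z^TWZ+D_u)^{-1}Z_i^T\le v_i$, the determinant bound in Step 4 of Appendix A.3 applies to it unchanged. Hence Theorem 3 holds for this criterion, with $R$ replaced by the larger function
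$$B+\frac r2+\frac12\log|I+D_u^{-1}Z^TWZ|-\frac12\sum_{s_j<1}s_j.$$

Assumption (A3) cannot be relaxed to boundedness of $v$. The Laplace approximation is known to be unreliable for very small binary clusters (Breslow & Lin, 1995), and Hernández (2026) reports a numerical breakdown for clusters of size one. The next statement shows inconsistency in that situation.

**Proposition 1** *Let the $y_i$ be Bernoulli with a fixed, sufficiently small success probability $\pi$. Take $P\theta=(\beta+u_i)_{i\le n}$, the penalty $\lambda u^Tu$ and $\Lambda=[e^{-n},e^n]$. Then $R^*\le1$. Yet there is $c>0$ such that, with probability tending to one, every global maximizer of $l_L$ has $K(\hat\eta_{\hat\lambda}-\eta^0)\ge cn$.*

*Proof.* Here $B=0$ and $V(e^n)\le1$. With $\hat w_i$ the diagonal of $\hat W$,

$$l_L=l_p(\hat\theta_\lambda,\lambda)-\frac12\sum_i\log\Big(1+\frac{\hat w_i}\lambda\Big)-\frac12\log\sum_i\frac{\hat w_i}{1+\hat w_i/\lambda}.$$

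Put $\pi_0=\bar y/\{2(1-\bar y)\}$, $a=-\mathrm{logit}\,\pi_0$ and $\lambda=(1/2+\pi_0)/a$. The score equations are solved by fitted probabilities $1/2$ where $y_i=1$ and $\pi_0$ where $y_i=0$. For small $\bar y$ we have $a=\log(1/\bar y)+O(1)$. After division by $n\bar y$, the log likelihood is $O(1)$, the term $\lambda\hat u^T\hat u/2$ is $a/4+O(1)$, and $\frac12\sum_i\log(1+\hat w_i/\lambda)$ is at most $a/2+O(\log a)$. Therefore

$$\max l_L\ge-n\bar y\big\{\tfrac34\log(1/\bar y)+O(\log\log(1/\bar y))\big\}-\tfrac12\log n .$$

The log likelihood at $\eta^0$ is at most $-n\bar y\log(1/\pi)$. For small $\pi$, $\max l_L$ thus exceeds it by $c'n$ with probability tending to one.

By symmetry, each fit takes one value on the successes and one on the failures. If its loss is below $cn$ with $c$ small, both values are close to $\mathrm{logit}\,\pi$. Its log likelihood then exceeds that at $\eta^0$ by less than $c'n$. Also $\sum_i\hat w_i\ge1$, which implies $l_L\le l(\hat\theta_\lambda)$. Such a fit cannot maximize $l_L$. ∎

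### 3.3 Additive Spline Models

We now fix $M\ge1$ and $q\ge0$ and use the truncated polynomial model

$$\eta(x)=\beta_0+\sum_{j=1}^M\Big\{\sum_{\nu=1}^q\beta_{j\nu}x_j^\nu+\sum_{\nu=1}^{k-1}u_{j\nu}\frac{(x_j-\nu/k)_+^q}{q!}\Big\},\qquad|\theta|_D^2=\sum_j\lambda_ju_j^Tu_j.\tag{3.11}$$

The responses are Bernoulli or Poisson with canonical link.

**(A4)** The covariates are independent draws from a density on $[0,1]^M$ that is bounded and bounded away from zero. The true predictor is $\sum_jf_j(x_j)$, where $f_j$ belongs to a Hölder ball of order $\alpha_j\in(0,q+1]$.

**(A5)** We have $2\le k\le n$ and $\Lambda=[\lambda^-,\lambda^+]^M$ with $e^{-n}\le\lambda^-\le nk\le\lambda^+\le e^n$.

Define $k_e=\min\{k,(nk/\lambda^-)^{1/(2q+2)}\}$. It measures the degrees of freedom of the roughest candidate in $\Lambda$.

**Theorem 4** *Assume (A4) and (A5). There are constants $c,C>0$, depending only on $M$, $q$ and the quantities in (A4), with the following property. If $n$ is large and*

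$$\max_jn^{1/(2\alpha_j+1)}\le k_e\le cn/\log n,$$

*then with probability at least $1-2/n$ every global maximizer of $l_L$ or $l_E$ over $\Lambda$ satisfies*

$$\frac1nK(\hat\eta_{\hat\lambda}-\eta^0)\le C\sum_{j=1}^Mn^{-2\alpha_j/(2\alpha_j+1)}.\tag{3.12}$$

The proof is in Appendix A.5. It also covers the criterion of Remark 5.

**Remarks**

6. The rate (3.12) is the minimax rate (Stone, 1982, 1986). Taking $k\asymp n/\log^2n$ and $\Lambda=[e^{-n},e^n]^M$ attains it for all orders $\alpha_j$ without knowing them. One may also take $k=n$ and limit $k_e$ through $\lambda^-$. The case $q=0$, excluded by Kauermann et al. (2009), is included.

## 4 PQL and Fully Bayesian Smoothing

Let $M=1$, and let $Z$ be the matrix of truncated polynomials. Two further methods are in common use. PQL with dispersion one (Schall, 1991; Breslow & Clayton, 1993) solves

$$\lambda\,\hat u_\lambda^T\hat u_\lambda=\mathrm{tr}\{(Z^T\hat WZ+\lambda I)^{-1}Z^T\hat WZ\}.\tag{4.13}$$

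This is the estimating equation in Section 3.3 of Kauermann et al. (2009). The fully Bayesian method gives $\sigma_u^2=1/\lambda$ an inverse gamma prior $IG(a_u,b_u)$ and reports the posterior mean $\bar\eta$ of $P\theta$, usually computed by MCMC. We restrict this prior to $\Lambda$ and keep the flat prior for $\beta$.

Put $N=n^{1/(2q+3)}$.

**(A6)** The true function $f$ is fixed and has $q+1$ continuous derivatives on $[0,1]$, with $\Omega=\int\{f^{(q+1)}\}^2>0$. Moreover, $k_e/N\to\infty$ and $k_e\log n/n\to0$.

Since $\tau$ decreases in $\lambda$, we can define $\lambda^*$, and with it a linear smooth $\zeta^*$ of the errors, by

$$\lambda^*\Omega/k=\tau(\lambda^*),\qquad\zeta^*=PF(\lambda^*)^{-1}P^T\varepsilon.\tag{4.14}$$

Distances between curves are measured by $H(x)=\sum_iw_i\min(x_i^2,|x_i|)$.

**Theorem 5** *Assume (A4) to (A6) with $M=1$.*

*(a) With probability tending to one, $\lambda^*\asymp kN$, $H(\zeta^*)\asymp N$, and (4.13) has a root in $\Lambda$.*

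*(b) Let $\hat\lambda$ be any global maximizer of $l_L$ or $l_E$ over $\Lambda$, or any root of (4.13) in $\Lambda$. Then $\hat\lambda/\lambda^*\to1$ in probability and*

$$H(\hat\eta_{\hat\lambda}-\eta^0-\zeta^*)=o_p(N).\tag{4.15}$$

*(c) Let $a_u>0$ be fixed, $kb_u\to0$ and $\log(1/b_u)=O(\log n)$. Then the posterior of $\lambda/\lambda^*$ concentrates at one, and (4.15) holds with $\bar\eta$ in place of $\hat\eta_{\hat\lambda}$.*

The proof is in Appendix A.6.

**Remarks**

7. All four methods make the same error $\zeta^*$ to first order. For the fits in (b), the loss per observation has the exact order $n^{-(2q+2)/(2q+3)}$. For $q=1$ this is $n^{-4/5}$, the order that Wood et al. (2016) found by simulation for cubic splines with a second-order penalty.

8. The order of the smoothing parameter is derived here rather than assumed. Formally inserting $k\asymp N$ in $\lambda^*\asymp kN$ gives $n^{2/(2q+3)}$, the largest order allowed by Kauermann et al. (2009). Under (A6) the selected parameter is larger than that.

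## 5 Conclusion

For binary and Poisson responses with canonical link, Laplace-based smoothing does not depend on the Laplace approximation being accurate. A leverage condition suffices for an oracle inequality, and for regular spline designs it allows order $n/\log n$ degrees of freedom. Proposition 1 shows that some such condition is needed for general penalties.

We have not determined whether the logarithm can be removed, or whether univariate spline penalties need an upper bound on $k_e$ at all. The results concern maximizers, roots and posterior means. They do not address the convergence of the algorithms used to compute them.

## A Technical Details

### A.1 Preliminaries

Both cumulant functions satisfy $|b'''|\le b''$ and $|b''''|\le b''$. The first is the self-concordance property used by Bach (2010). It gives $e^{-|x|}\le b''(a+x)/b''(a)\le e^{|x|}$. Dropping the index $i$, we obtain $\kappa(x)\le wx^2$ for $|x|\le1$, and for all $x$

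$$\kappa(x)\ge w\rho(x),\qquad\rho(x)=e^{-|x|}-1+|x|\ge\frac{x^2}{2+|x|}.\tag{A.16}$$

Hence $w|x|\le\sqrt{2w\kappa(x)}+\kappa(x)$ and $H\le3K$. The function $H$ is within a factor three of the convex function $\sum_iw_i\rho(x_i)$, and $H(x+x')\lesssim H(x)+H(x')$.

Integrating $|b'''|\le b''$ twice gives $|\kappa''(x)-w|\le|\kappa'(x)|\le w|x|+\kappa(x)$. So

$$w|x|+|\kappa'(x)|+|\kappa''(x)-w|\lesssim\sqrt{w\kappa(x)}+\kappa(x).\tag{A.17}$$

Taylor's formula and the inequality of arithmetic and geometric means yield, for $|z|\le1$ and $0\le a\le\delta$,

$$\kappa(x+z)\lesssim\kappa(x)+wz^2,\qquad a(\sqrt{w\kappa}+\kappa)\le2\delta\kappa+wa^2/\delta.\tag{A.18}$$

Let $\theta_\lambda$ be the minimizer in (2.4), which exists by (A.16) and (A2). Put

$$d=d_\lambda=P\theta_\lambda-\eta^0,\qquad\theta_\varepsilon=F^{-1}P^T\varepsilon,\qquad\zeta=\zeta_\lambda=P\theta_\varepsilon.$$

With $\kappa'(d)$ the vector with entries $\kappa_i'(d_i)$, we have

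$$P^T\kappa'(d)=-D\theta_\lambda,\qquad P^T\varepsilon=P^TW\zeta+D\theta_\varepsilon.\tag{A.19}$$

### A.2 The Stochastic Terms

Take a product grid in $\log\lambda$ that contains the corners of $\Lambda$, has mesh at most $a_0=(np)^{-3}$, and has at most $e^{5L}$ points. Let $d^-$ be $d_\lambda$ at the lower corner.

**Lemma 1** *With probability at least $1-1/n$, for all $\lambda\in\Lambda$,*

$$\|\zeta\|_\infty\lesssim\delta,\qquad\big||\zeta|_W^2-\tau\big|+|\varepsilon^T\zeta-df|\lesssim\sqrt{\tau L}+L,\tag{A.20}$$

*and for all grid points,*

$$|\varepsilon^T(d-d^-)|\lesssim\sqrt{BL}+\delta B.\tag{A.21}$$

*Proof.* Put $L_1=C_1L$. At a fixed $\lambda$, each bound below fails with probability $O(ne^{-L_1})$. We choose $C_1$ large enough for a union bound over the grid, and then $c_0$ so that $vL_1$ is small.

For $\|a\|_\infty\le1$ we have $\log\mathrm E\exp(a^T\varepsilon)=K(a)\le|a|_W^2$. Thus, for any fixed vector $a$, with probability at least $1-2e^{-L_1}$,

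$$|a^T\varepsilon|\le2\big(|a|_W\sqrt{L_1}+\|a\|_\infty L_1\big).\tag{A.22}$$

Let $Q_\lambda=PF^{-1}P^T$ and fix a symmetric $Q$ with $0\preceq Q\preceq Q_\lambda$. Then $QWQ\preceq Q$, $Q_{ii}\le v_i$, $|Q_{ij}|\le v$ and $\mathrm{tr}(QWQW)\le\tau$.

*(i) Maximum norm.* Applying (A.22) to the rows of $Q$ gives $\|Q\varepsilon\|_\infty\lesssim\delta$.

*(ii) Weighted norm.* We use Gaussian linearization as in Hsu, Kakade & Zhang (2012), with a truncation. Let $\xi\sim N(0,I_n)$ and $a=QW^{1/2}\xi/2$, so that $\mathrm E_\xi\exp(a^T\varepsilon)=\exp(|Q\varepsilon|_W^2/8)$.

Under the law of $\xi$ tilted by $\exp(a^T\varepsilon)$, the vector $a$ is normal with mean $QWQ\varepsilon/4$ and variances at most $v/4$. By (i), we may restrict to the event $\mathcal E=\{\|QWQ\varepsilon\|_\infty\le1\}$. There the tilted probability of $\|a\|_\infty\le1$ is at least $1-2ne^{-1/v}\ge1/2$. Fubini's theorem gives

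$$\mathrm E\big\{1_{\mathcal E}\exp(|Q\varepsilon|_W^2/8)\big\}\le2\,\mathrm E_\xi\exp(|a|_W^2)\le2e^{\tau/2}.$$

Hence $|Q\varepsilon|_W^2\lesssim\tau+L$.

*(iii) Quadratic form.* We show that $|\varepsilon^TQ\varepsilon-\mathrm{tr}(QW)|\lesssim\sqrt{\tau L}+L$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. The decoupling inequality of de la Peña & Montgomery-Smith (1995) states that, with an absolute $C$,

$$\Pr\Big(\Big|\sum_{i\ne j}Q_{ij}\varepsilon_i\varepsilon_j\Big|\ge x\Big)\le C\Pr\Big(C\Big|\varepsilon^TQ\varepsilon'-\sum_iQ_{ii}\varepsilon_i\varepsilon_i'\Big|\ge x\Big).$$

Conditionally on $\varepsilon'$, (A.22) with (i) and (ii) bounds $\varepsilon^TQ\varepsilon'$ as required.

It remains to treat the sums of $X_i=Q_{ii}\varepsilon_i^2$ and of $X_i=Q_{ii}\varepsilon_i\varepsilon_i'$. Since $\mathrm E(\cosh\varepsilon_i-1)\lesssim w_i$, we have $\mathrm E|\varepsilon_i|^j\lesssim j!\,w_i$ for $j\ge2$. Also, all $|\varepsilon_i|$ and $|\varepsilon_i'|$ are at most $L_1$ outside an event of probability $O(ne^{-L_1})$.

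Set $X_i$ to zero if $|\varepsilon_i|$ or $|\varepsilon_i'|$ exceeds $L_1$. This changes the expected sum by $O(ne^{-L_1/2})=O(1)$. The truncated variable is bounded by $vL_1|\varepsilon_i|\le|\varepsilon_i|$. Its $j$th absolute moment is therefore at most $\mathrm E(X_i^2|\varepsilon_i|^{j-2})\le C^jj!\,w_iv_i^2$. Bernstein's inequality bounds the centred sum by $C(\sqrt{v\tau L}+L)$.

Taking $Q=Q_\lambda$ and $Q=Q_\lambda WQ_\lambda$ proves (A.20) on the grid. If $\lambda'$ is a grid neighbour of $\lambda$, then $e^{-a_0}Q_{\lambda'}\preceq Q_\lambda\preceq e^{a_0}Q_{\lambda'}$. So $Q_\lambda-Q_{\lambda'}$ has operator norm at most $2a_0nv$. As $|\varepsilon|\le\sqrt nL_1$, the vector $\zeta$ changes by $O(vL)$ in Euclidean norm and $\varepsilon^T\zeta$ changes by $O(L)$. The quantities $df$ and $\tau$ change by $O(1)$. This extends (A.20) to $\Lambda$.

*(iv) Bias term.* Let $e=d-d^-$. Both $B$ and $D$ are smallest at the lower corner. Hence $H(e)\lesssim B$, and by the Cauchy-Schwarz inequality $\|e\|_\infty^2\le v(|e|_W^2+8B)$. Also $|e|_W^2\le(1+\|e\|_\infty)H(e)$. These inequalities imply

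$$\|e\|_\infty\lesssim\sqrt{vB}+vB,\qquad|e|_W^2\lesssim B+vB^2.$$

Now (A.22) gives (A.21). ∎

### A.3 Deterministic Bounds

Fix $\lambda$. In this subsection we enlarge $\delta$ by a constant factor, so that $\|\zeta\|_\infty\le\delta$ and $v\le\delta^2$ on the event of Lemma 1. Let $\ell^0$ be the log likelihood at $\eta^0$, and let $\bar\eta_\lambda$ be the posterior mean of $P\theta$ given $\lambda$. Put

$$T=B+\tau+|\zeta|_W^2,\qquad A=\ell^0+\varepsilon^Td-B+\tfrac12\varepsilon^T\zeta+\tfrac12\log|D|_+-\tfrac12\log|F|.$$

**Lemma 2** *If $\delta$ is sufficiently small, $\hat\theta_\lambda$ exists and is unique, and*

*(a) $K(\hat\eta_\lambda-\eta^0)\lesssim T$;*

*(b) $|l_L-A|+|l_E-A|\lesssim\delta T$;*

*(c) $|\hat\theta_\lambda-\theta_\lambda-\theta_\varepsilon|_D^2\lesssim\delta T$;*

*(d) $H(\eta-\eta^0-\zeta)\lesssim K(d)+\sqrt\delta\,T$ for $\eta=\hat\eta_\lambda$ and for $\eta=\bar\eta_\lambda$.*

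*Proof.* Write $\theta=\theta_\lambda+\theta_\varepsilon+\phi$ and $z=P\phi$. Expanding the penalty and using (A.19) gives the exact identity

$$l_p(\theta,\lambda)=\ell^0+\varepsilon^Td-B+\tfrac12\varepsilon^T\zeta-G(\phi),\qquad G(\phi)=\sum_ig_i(z_i)+\tfrac12|\phi|_D^2,\tag{A.23}$$

where

$$g_i(x)=\kappa_i(d_i+\zeta_i+x)-\kappa_i(d_i)-\kappa_i'(d_i)(\zeta_i+x)-w_i\zeta_ix-\tfrac12w_i\zeta_i^2.$$

We have $g_i(0)=\zeta_i^2\{\kappa_i''(d_i+\xi_i)-w_i\}/2$ for some $|\xi_i|\le|\zeta_i|$. Applying (A.17) and (A.18) with $a=\zeta_i^2$ and $a=v_i$ gives

$$|g_i(0)|+v_i|g_i''(0)-w_i|\lesssim\delta\kappa_i(d_i)+\delta w_i\zeta_i^2+w_iv_i^2/\delta.\tag{A.24}$$

By (A3), the right side sums to $O(\delta T)$.

*Step 1: the loss.* Put $\Delta=d+\zeta+z=P\theta-\eta^0$. By (A.19),

$$G(\phi)-G(0)=K(\Delta)-K(d+\zeta)-\zeta^TWz+\theta_\lambda^TD\phi+\tfrac12|\phi|_D^2 .$$

For $\delta\le1/4$ we have $w_i|\zeta_ix|\le\kappa_i(x)/2+2w_i\zeta_i^2$. Use this at $x=\Delta_i$ and at $x=d_i+\zeta_i$. Since $K(d+\zeta)\lesssim T$ and $|\theta_\lambda|_D^2\le2B$, we get

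$$G(\phi)-G(0)\ge\tfrac12K(\Delta)+\tfrac14|\phi|_D^2-CT.$$

So the strictly convex function $G$ is coercive. It has a unique minimizer $\hat\phi$, and (a) follows from $G(\hat\phi)\le G(0)$.

*Step 2: single observations.* The functions $g_i$ need not be bounded below, so we add a linear term. Let $8\delta\le\gamma\le\sqrt\delta$, and let $t\in\mathbb R^n$ satisfy $\|t\|_\infty\le\gamma/8$. Define

$$\psi_i(x)=g_i(x)+\gamma\kappa_i'(d_i)x-w_it_ix,\qquad E_i=\gamma\kappa_i(d_i)+\delta w_i\zeta_i^2+w_it_i^2+w_iv_i^2/\delta.$$

We claim that

$$\inf\psi_i\ge-CE_i,\qquad w_iv_i\log\int\frac{\exp\{-\psi_i(x)/(w_iv_i)\}}{\sqrt{2\pi v_i}}\,dx\le CE_i,\tag{A.25}$$

the second bound for $v_i>0$. We drop the index $i$, except on $v_i$.

Suppose first that $|d|>1$. Then $w|d|+|\kappa'(d)|\lesssim\kappa(d)$. The first three terms of $g$ have a nonnegative sum, which we bound below by $\gamma$ times itself. Since $\kappa(d+\zeta+x)\ge w(|x|-|d|-2)$ and $|\zeta|+|t|\le\gamma/4$, we obtain

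$$\psi(x)\ge\tfrac12\gamma w|x|-C\gamma\kappa(d).$$

As $\int\exp\{-\gamma|x|/(2v_i)\}dx=4v_i/\gamma\le\sqrt{2\pi v_i}$, both claims follow.

Suppose now that $|d|\le1$, so that $wd^2\lesssim\kappa(d)$. Then $\psi''\ge e^{-3}w$ on $[-1,1]$ and $|\psi'(0)|\lesssim w(\gamma|d|+\delta|\zeta|+|t|)$. For small $\delta$ the minimizer $x_*$ of $\psi$ therefore lies in $[-1,1]$, and

$$|x_*|\lesssim\gamma|d|+\delta|\zeta|+|t|,\qquad\psi(x_*)\ge g(0)-|\psi'(0)x_*|\ge-CE.$$

Put $w_*=\psi''(x_*)$, $\vartheta=wv_i/w_*$ and $\chi(x)=\{\psi(x_*+x)-\psi(x_*)\}/w_*$. Then $\chi\ge\rho$. On $[-1,1]$ we have $e(x):=\chi(x)-x^2/2=\chi'''(0)x^3/6+O(x^4)$, and Taylor's formula for the exponential gives

$$\exp(-\chi/\vartheta)\le\Big\{1-\frac{e(x)}\vartheta\Big\}\exp\Big(-\frac{x^2}{2\vartheta}\Big)+\frac{e(x)^2}{2\vartheta^2}\exp\Big(-\frac{x^2}{3\vartheta}\Big).$$

The cubic term integrates to zero, and $\chi\ge|x|/3$ outside $[-1,1]$. Hence $\int\exp(-\chi/\vartheta)\le\sqrt{2\pi\vartheta}\,(1+C\vartheta)$. Because $|\log(w_*/w)|\lesssim|d|+|\zeta|+|t|$, the second expression in (A.25) is at most

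$$-\psi(x_*)+Cwv_i(|d|+|\zeta|+|t|+v_i)\lesssim E.$$

This proves (A.25).

*Step 3: combining the observations.* By (A.19) the added linear term is absorbed by the penalty:

$$G(\phi)-t^TWz=\sum_i\psi_i(z_i)+\tfrac12|\phi+\gamma\theta_\lambda|_D^2-\tfrac12\gamma^2|\theta_\lambda|_D^2.\tag{A.26}$$

We use the inequality of Brascamp & Lieb (1976) in the geometric form of Ball (1989). After a linear substitution it reads as follows. If $F=\sum_j\omega_ja_ja_j^T$ is positive definite, with $\omega_j>0$ and $\tilde v_j=a_j^TF^{-1}a_j>0$, then for measurable functions $\Psi_j$

$$\frac{|F|^{1/2}}{(2\pi)^{p/2}}\int\exp\Big\{-\sum_j\Psi_j(a_j^T\phi)\Big\}d\phi\le\prod_j\Big[\int\frac{\exp\{-\Psi_j(x)/(\omega_j\tilde v_j)\}}{\sqrt{2\pi\tilde v_j}}dx\Big]^{\omega_j\tilde v_j}.\tag{A.27}$$

Apply this with the nonzero rows of $P$, weights $w_i$ and functions $\psi_i$. Add the vectors of a decomposition $D=\sum a_ja_j^T$, with weights one and $\Psi_j(x)=(x+\gamma a_j^T\theta_\lambda)^2/2$. The factors belonging to $D$ equal one. Zero rows of $P$ contribute the constants $-\psi_i(0)\le CE_i$. Define

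$$I(t)=\log\Big[\frac{|F|^{1/2}}{(2\pi)^{p/2}}\int\exp\{t^TWz-G(\phi)\}\,d\phi\Big].$$

From (A.25) to (A.27) we conclude that

$$\max\Big[I(t),\ \sup_\phi\{t^TWz-G(\phi)\}\Big]\le C\{\gamma K(d)+\delta T+|t|_W^2\}.\tag{A.28}$$

*Step 4: the two criteria.* Take $t=0$ and $\gamma=8\delta$. By (A.23), $l_E=A+I(0)$, and (A.28) gives $I(0)\lesssim\delta T$.

For the lower bound let $\phi\sim N(0,F^{-1})$, so that $z_i\sim N(0,v_i)$. Jensen's inequality gives

$$I(0)\ge-\sum_i\{\mathrm Eg_i(z_i)-w_iv_i/2\}.$$

Since $|g_i''''(x)|\le g_i''(0)e^{|x|}$, we have $\mathrm Eg_i(z_i)\le g_i(0)+g_i''(0)(v_i/2+Cv_i^2)$. So $I(0)\ge-C\delta T$ by (A.24).

Next, with $\hat F=P^T\hat WP+D$,

$$l_L=A-G(\hat\phi)-\tfrac12(\log|\hat F|-\log|F|).$$

By (A.28) and (A.24), $-C\delta T\le G(\hat\phi)\le G(0)\le C\delta T$.

The log determinant is concave in the weights. It is also convex in their logarithms, because by the Cauchy-Binet formula the determinant is a polynomial in the weights with nonnegative coefficients. With $\hat\Delta=\hat\eta_\lambda-\eta^0$, the two tangent inequalities give

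$$-\sum_iv_iw_i|\hat\Delta_i|\le\log|\hat F|-\log|F|\le\sum_iv_i(\hat w_i-w_i).$$

By (A.17), (A.18), (A3) and part (a),

$$\sum_iv_i\big(w_i|\hat\Delta_i|+|\hat w_i-w_i|\big)\lesssim\delta T.\tag{A.29}$$

This proves (b). Evaluating (A.26) at $\hat\phi$ and using (A.25) gives $|\hat\phi+\gamma\theta_\lambda|_D^2\lesssim\delta T$, which implies (c).

*Step 5: mode and mean.* Take $\gamma=\sqrt\delta$. Let $\bar z$ be either $P\hat\phi$ or the posterior mean of $z$. In the second case $t^TW\bar z\le I(t)-I(0)$ by Jensen's inequality. In both cases (A.28) and Step 4 give

$$t^TW\bar z\lesssim\gamma K(d)+\delta T+|t|_W^2.$$

Choose $t_i=(\gamma/8)\,\mathrm{sign}(\bar z_i)\min(|\bar z_i|,1)$. The left side equals $\gamma H(\bar z)/8$, and $|t|_W^2\le\gamma^2H(\bar z)$. For small $\delta$ we get $H(\bar z)\lesssim K(d)+\sqrt\delta\,T$. Since $\eta-\eta^0-\zeta=d+\bar z$, part (d) follows. ∎

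### A.4 Proof of Theorems 1 and 2

On the event of Lemma 1 we have $T\lesssim R+L$ for all $\lambda\in\Lambda$. Theorem 1 and (3.8) follow from Lemma 2.

Let the columns of $U$ be an orthonormal basis of the null space of $D$. Taking a Schur complement gives

$$\log|F|-\log|D|_+=c_P-\sum_{s_j<1}\log(1-s_j),\qquad c_P=\log|U^TP^TWPU|,$$

with $c_P=0$ if $r=0$. Put $l_0=\ell^0+\varepsilon^Td^--c_P/2+r$. Then

$$A=l_0-R+\varepsilon^T(d-d^-)+\tfrac12(\varepsilon^T\zeta-df).$$

So Lemmas 1 and 2 give (3.9) on the grid.

Any $\lambda\in\Lambda$ lies in a grid cell with corners $\lambda'\le\lambda\le\lambda''$. Monotonicity of $D$ gives

$$l_E(\lambda'')-pa_0\le l_E(\lambda)\le l_E(\lambda')+pa_0.$$

Within the cell, $B$ changes by a factor of at most $e^{a_0}$ and $V$ changes by $O(pa_0)$. As $a_0\le\delta$, (3.9) holds on all of $\Lambda$. ∎

### A.5 Proof of Theorem 4

Put $m=q+1$ and write $\lambda_j=nkh_j^{2m}$. Under (A4), $w_i\asymp1$.

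*The design.* For small $c$ and large $n$, the following hold with probability at least $1-1/n$.

(D1) In each coordinate, every interval of length $a\ge1/(4k_e)$ in $[0,1]$ contains $\asymp na$ observations.

(D2) Let $J\le2k_e$, and let $g$ be additive with components that are piecewise polynomials of degree $q$ on $J$ equal intervals. Then $\|g\|_\infty^2\lesssim(J/n)\sum_ig(x_i)^2$.

Property (D1) follows from Chernoff's bound on a grid of intervals. For (D2), centre the components with respect to Lebesgue measure, which makes them orthogonal. This shows $\|g\|_\infty^2\lesssim J\int g^2\lesssim J\,\mathrm Eg(x_1)^2$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), $n^{-1}\sum_ig(x_i)^2\ge\mathrm Eg(x_1)^2/2$ for all such $g$, except with probability $CJ\exp(-c'n/J)$. We sum over $J$ and condition on the design from now on.

*Eigenvalues.* Consider one component, and split $[0,1]$ into $J\le k$ equal intervals. On each interval the spline is a polynomial plus a remainder $e_u$, formed by the at most $2k/J$ knots in that interval. With $u_I$ their coefficients,

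$$e_u(x)^2\le2kJ^{1-2m}|u_I|^2.\tag{A.30}$$

Thus $Z$ is a matrix of rank at most $mJ$ plus a matrix whose rows have squared norm at most $2kJ^{1-2m}$.

Let $\tilde W$ be any nonnegative diagonal matrix with trace $O(n)$. The ordered eigenvalues $a_\nu$ of $Z^T\tilde WZ/\lambda$ satisfy $\sum_{\nu>mJ}a_\nu\lesssim J(hJ)^{-2m}$ and $\sum_\nu a_\nu\lesssim h^{-2m}$. Hence $a_\nu\lesssim(h\nu)^{-2m}$, and

$$\log|I+Z^T\tilde WZ/\lambda|\lesssim\min(h^{-1},h^{-2m}).\tag{A.31}$$

*Assumption (A3).* For $\lambda\in\Lambda$ put $h=\min_jh_j$ and $J=\min(k,\lceil1/h\rceil)\le2k_e$. We claim

$$v_i(\lambda)\lesssim J/n,\qquad\tau(\lambda)\gtrsim J.\tag{A.32}$$

Let $g$ be the function (3.11) with coefficients $\theta$. If $J=k$, (D2) applies to $g$ directly. Otherwise $\lambda_j\ge nkJ^{-2m}$ for all $j$. By (A.30) and (D1), the sum $e$ of the remainders then satisfies

$$\|e\|_\infty^2\lesssim(J/n)|\theta|_D^2,\qquad\sum_ie(x_i)^2\lesssim|\theta|_D^2,$$

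and (D2) applies to $g-e$. In both cases $\|g\|_\infty^2\lesssim(J/n)|\theta|_F^2$. This shows that $F$ is nonsingular and proves the first claim.

Since $\tau\ge r\ge1$, the second claim needs proof only for large $J$, where $hJ\le2$. Work in a coordinate with $h_j=h$, and let $\ell=\lceil k/J\rceil$. Take a B-spline of degree $q$ with knots among the $\nu/k$ at spacing $\ell/k$, and average $\ell$ consecutive shifts of it by $1/k$.

The resulting function has support of length $O(1/J)$. It is bounded below by a positive constant on an interval of length $1/(2J)$, so its squared $W$-norm is at least $cn/J$. Its coefficients satisfy $|u|^2\lesssim J^{2q}/\ell$, so its penalty is $O(n/J)$. There are at least $cJ$ such functions with disjoint closed supports. On their span $|\theta|_D^2\lesssim|P\theta|_W^2$. By the Courant-Fischer theorem at least $cJ$ of the $s_j$ are bounded below, which proves (A.32).

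It follows that $\sum_iw_iv_i^2\lesssim J^2/n\lesssim(k_e/n)\tau$. So (A3) holds with $v=Ck_e/n$ and $L\asymp\log n$, provided $c$ is small.

*Approximation.* Let $\Pi$ be a bounded, local, shift-invariant quasi-interpolant into the splines of degree $q$ with knots $\mathbb Z/k$, reproducing polynomials of degree $q$ (de Boor, 2001, Chapter XII). The coefficient $u_\nu$ of $\Pi g$ is the jump of its $q$th derivative at $\nu/k$. As a functional of $g$ it is local, has norm $O(k^q)$, and vanishes on polynomials of degree $q$. For $g=x^m/m!$ it equals $1/k$, because $g-\Pi g$ then has period $1/k$. Taylor's formula gives, for $g\in C^m$,

$$\|g-\Pi g\|_\infty\lesssim k^{-m}\|g^{(m)}\|_\infty,\qquad|ku_\nu-g^{(m)}(\nu/k)|\lesssim\sup_{|x-\nu/k|\le C/k}|g^{(m)}(x)-g^{(m)}(\nu/k)|.\tag{A.33}$$

Choose $h_j=n^{-1/(2\alpha_j+1)}$. This point lies in $\Lambda$, and $kh_j\ge1$. Extend $f_j$ to the real line and convolve it with a smooth compactly supported kernel of order $m$ and bandwidth $h_j$. The result $g_j$ satisfies $\|f_j-g_j\|_\infty\lesssim h_j^{\alpha_j}$ and $\|g_j^{(m)}\|_\infty\lesssim h_j^{\alpha_j-m}$.

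Inserting $\sum_j\Pi g_j$ in (2.4) and using (A.33) gives $B\lesssim\sum_jnh_j^{2\alpha_j}$. By Fischer's determinant inequality and (A.31),

$$V\le\frac r2+\frac12\log|I+D_u^{-1}Z^TWZ|\lesssim\sum_jh_j^{-1}.$$

Hence $R^*+L\lesssim\sum_jn^{1/(2\alpha_j+1)}$, and Theorem 3 gives (3.12). ∎

### A.6 Proof of Theorem 5

We argue along an arbitrary sequence of data sets satisfying (D1), (D2) and the bounds of Lemma 1. These events have probability tending to one. Under (A6), $\delta\to0$ and $L=o(N)$. Write $\lambda=kNt$, so that $h=t^{1/(2m)}/N$. Every fixed $t>0$ eventually belongs to the search range. By (A.31) and (A.32),

$$\tau\asymp df\asymp\min(k,\lceil1/h\rceil),\qquad V\lesssim1+1/h.\tag{A.34}$$

In particular $t^*=\lambda^*/(kN)$ stays in a compact subset of $(0,\infty)$. By (A.20), $H(\zeta^*)=|\zeta^*|_W^2\asymp N$. Note also that $T\lesssim n$ on all of $\Lambda$, since $B\le K(-\eta^0)\lesssim n$.

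*Step 1: the bias.* We first show that splines $g_n$ with loss $o(n)$ satisfy

$$\liminf k|u|^2\ge\Omega.\tag{A.35}$$

We may assume that $k|u|^2$ is bounded. By the Cauchy-Schwarz inequality the truncated parts are then uniformly bounded, and they oscillate by $O\{(a+1/k)^{1/2}\}$ on intervals of length $a$. The polynomial parts are bounded by (D2), because $n^{-1}\sum_i|g_n(x_i)|$ is bounded. So every subsequence has a further subsequence converging uniformly to a continuous limit. By (D1) this limit is $f$. For smooth $\chi$ with compact support in $(0,1)$,

$$\sum_\nu u_\nu\chi(\nu/k)=(-1)^m\int g_n\chi^{(m)}\to\int f^{(m)}\chi .$$

The Cauchy-Schwarz inequality now gives (A.35).

Extend $f$ to a $C^m$ function on the real line. By (A.33), $\Pi f$ has loss $O(nk^{-2m})=o(N)$ and $k|u|^2\to\Omega$. Combining this upper bound with (A.35), we obtain

$$B=Nt\Omega/2+o(N),\qquad K(d)=o(N),\qquad|\theta_\lambda|_D^2=Nt\Omega+o(N),\tag{A.36}$$

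uniformly for $t$ in compact subsets of $(0,\infty)$. Since $B$ and $K(d)$ increase with $\lambda$, (A.36) is also uniform over $t\le t_1$ for any fixed $t_1$.

*Step 2: the maximizers.* Differentiation gives $dV/d\log t=-(\tau-r)/2$. Therefore

$$Nt\Omega/2+V-(r/2)\log t$$

is minimized at $t^*$, and its second derivative in $\log t$ is at least $Nt\Omega/2$. On compact sets it differs from $R$ by $o(N)$.

Outside a sufficiently large compact set we have $R\ge2R(\lambda^*)$. For large $t$ this follows from (A.36) and monotonicity of $B$. For small $t$ it follows from $V\ge\tau/4$ and (A.34). Hence for every $a>0$ there is $c_a>0$ such that eventually

$$\inf_{\lambda\in\Lambda,\ |\log(\lambda/\lambda^*)|\ge a}R(\lambda)\ge(1+c_a)R(\lambda^*),\qquad R^*\asymp R(\lambda^*)\asymp N.\tag{A.37}$$

Theorem 3 now gives $\hat\lambda/\lambda^*\to1$ for maximizers of $l_L$ and $l_E$.

*Step 3: the PQL roots.* Let $df_Z(\hat W)$ be the right side of (4.13), and put $S(\lambda)=\lambda|\hat u_\lambda|^2-df_Z(\hat W)$. We first check that

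$$|df_Z(\hat W)-df_Z(W)|\le\sum_iv_i|\hat w_i-w_i|.\tag{A.38}$$

The function $df_Z$ is increasing and concave in the weights, with partial derivatives at $W$ at most $v_i$. This gives the upper bound.

For the lower bound we may assume $\hat w_i\le w_i$. Put $F_Z=Z^TWZ+\lambda I$ and $\Gamma=F_Z^{-1/2}Z^T(W-\hat W)ZF_Z^{-1/2}$. Then $\lambda F_Z^{-1}\preceq I-\Gamma$, so

$$df_Z(W)-df_Z(\hat W)=\mathrm{tr}\{\lambda F_Z^{-1}\Gamma(I-\Gamma)^{-1}\}\le\mathrm{tr}\,\Gamma\le\sum_iv_i(w_i-\hat w_i).$$

This proves (A.38). By interlacing, $|df_Z(W)-df|\le r$.

Consider first $t\le t_1$, where $T\asymp\tau\gtrsim N$. By (A.38) and (A.29), $df_Z(\hat W)=df+o(\tau)$. By (A.19) and (A.20),

$$|\theta_\varepsilon|_D^2=\varepsilon^T\zeta-|\zeta|_W^2=df-\tau+o(\tau).$$

By (A.19), (A.17) and (A.36),

$$|\theta_\lambda^TD\theta_\varepsilon|=|\kappa'(d)^T\zeta|\lesssim K(d)^{1/2}|\zeta|_W+\delta K(d)=o(\tau).$$

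Together with Lemma 2(c) and (A.34), this gives uniformly

$$S(\lambda)=Nt\Omega-\tau+o(\tau).$$

The ratio $Nt\Omega/\tau$ is at most $t/t^*$ for $t\le t^*$ and at least $t/t^*$ for $t\ge t^*$. So the continuous function $S$ has a root, and all roots with $t\le t_1$ satisfy $t/t^*\to1$.

It remains to exclude roots with $t>t_1$, for a suitably large $t_1$. Arguing by contradiction, (A.35) gives a constant $c_1>0$ such that, for large $n$, loss at most $c_1n$ implies $k|u|^2\ge\Omega/2$. For $t\ge1$, Lemma 2(a) and comparison with $\Pi f$ bound the loss of $\hat\eta_\lambda$ by $C(nh^{2m}+N)$. Hence there is a constant $h_1\in(0,1]$ with

$$\lambda|\hat u_\lambda|^2\ge Nt\Omega/2\qquad\text{for }t\ge1,\ h\le h_1.$$

By (A.17), $\mathrm{tr}\,\hat W\lesssim n+T\lesssim n$. So (A.31) gives $df_Z(\hat W)\lesssim\min(h^{-1},h^{-2m})$. Thus $S>0$ for $t>t_1$ and $h\le h_1$ once $t_1$ is large.

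Finally, $\lambda|\hat u_\lambda|$ is nondecreasing in $\lambda$. Indeed, concavity of $l$ and the score equations give $(\lambda\hat u-\lambda'\hat u')^T(\hat u-\hat u')\le0$ for any two parameters. Hence $(\lambda|\hat u|-\lambda'|\hat u'|)(|\hat u|-|\hat u'|)\le0$, which rules out $\lambda|\hat u|<\lambda'|\hat u'|$ for $\lambda>\lambda'$. Comparing with $h=h_1$ gives $\lambda|\hat u_\lambda|^2\gtrsim nh^{-2m}$ for $h>h_1$. So $S>0$ there as well.

*Step 4: the fits.* Let $\lambda/\lambda^*\to1$. The matrices $W^{1/2}Q_\lambda W^{1/2}$ commute, and the ratios of their nonzero eigenvalues at $\lambda$ and $\lambda^*$ tend to one uniformly. Hence $|\zeta_\lambda-\zeta^*|_W^2=o(N)$. Lemma 2(d) and (A.36) give

$$H(\hat\eta_\lambda-\eta^0-\zeta^*)+H(\bar\eta_\lambda-\eta^0-\zeta^*)=o(N).\tag{A.39}$$

This completes (a) and (b).

*Step 5: the posterior.* The posterior density of $\log\lambda$ is proportional to $\exp\{l_E(\lambda)\}\lambda^{a_u}e^{-b_u\lambda}$. The prior factor is at most $(a_u/b_u)^{a_u}=e^{o(N)}$ everywhere. It is at least $e^{-o(N)}$ near $\lambda^*$, because $b_u\lambda^*=o(N)$.

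By (3.9), $l_E=l_0-\{1+o(1)\}R$ uniformly on $\Lambda$. Moreover $R=R(\lambda^*)+o(N)$ for $|\log(\lambda/\lambda^*)|\le1/N$, and the range of $\log\lambda$ has length at most $2n$. By (A.37), the posterior probability of $|\log(\lambda/\lambda^*)|\ge a$ is therefore at most $e^{-c_a'N}$ for some $c_a'>0$.

Since $H$ is comparable to a convex function,

$$H(\bar\eta-\eta^0-\zeta^*)\lesssim\mathrm E\{H(\bar\eta_\lambda-\eta^0-\zeta^*)\mid y\}.$$

By Lemma 2(d) the integrand is $O(n)$ on all of $\Lambda$, so the region $|\log(\lambda/\lambda^*)|\ge a$ contributes $o(1)$. Letting $a$ tend to zero sufficiently slowly and using (A.39) on the remaining region proves (c). ∎
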